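# A short convergence proof for the relaxed proximal point algorithm under metric regularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of a theorem of Matsushita and Xu on the iteration**

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\qquad 0\in g_k(y_k)-g_k(x_k)+T(y_k),$$

**where $0\le\alpha_k\le\bar\alpha<1$. Suppose that $T:\mathbb R^n\to2^{\mathbb R^m}$ is metrically regular at a zero $\bar x$, with graph locally closed at $(\bar x,0)$. Suppose also that the $g_k$ are Lipschitz on a common neighborhood of $\bar x$, with a common constant less than half the reciprocal of the regularity modulus. Then every starting point near $\bar x$ admits a sequence of iterates converging linearly to $\bar x$. Each $y_k$ is obtained by minimizing a weighted sum of two distances over a compact set, so no fixed point theorem, variational principle or inner iteration is needed.**

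## I. Introduction

Given a set-valued mapping $T:\mathbb R^n\to2^{\mathbb R^m}$, we are concerned with the problem of finding $x$ such that

$$0\in T(x).\tag{I.1}$$

For maximal monotone mappings in Hilbert space, a classical method is the proximal point algorithm of Martinet [11] and Rockafellar [14]. Eckstein and Bertsekas [6] analyzed a relaxed version, and Pennanen [13] obtained local convergence for certain nonmonotone mappings. Aragón Artacho, Dontchev and Geoffroy [1] replaced monotonicity by metric regularity. They studied, in Banach spaces, the iteration

$$0\in g_k(x_{k+1}-x_k)+T(x_{k+1})\tag{I.2}$$

with Lipschitz functions $g_k$. Matsushita and Xu [12] then considered the relaxed scheme

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\qquad k=0,1,2,\ldots,\tag{I.3}$$

in which $y_k$ is required to solve

$$0\in g_k(y_k)-g_k(x_k)+T(y_k).\tag{I.4}$$

The difficulty in their convergence theorem is to show that (I.4) has a solution closer to a given zero $\bar x$ than $x_k$ is, by a fixed factor. In [1] and [12] this step rests on the set-valued fixed point theorem of Dontchev and Hager [5]. Written out in full, that route is an iteration of the kind used by Graves [9]: one builds an inner sequence, keeps it in a ball by induction, sums a geometric series and passes to the limit. Alternatively, one can apply Milyutin's perturbation theorem, with neighborhoods uniform in $k$. That theorem contains the same difficulty. Ioffe [10, Sections 3 and 4] gives a short proof of it from a general regularity criterion based on Ekeland's principle.

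In this note we settle the step directly, by minimizing

$$\|y-\bar x\|+\gamma\|y-z\|$$

over the pairs $(y,z)$ near $(\bar x,\bar x)$ with $g_k(x_k)-g_k(z)\in T(y)$. One use of metric regularity and one triangle inequality show that a minimizer has $y=z$, which is (I.4). The same function gives the contraction estimate and keeps the points in the required ball. This proves the theorem of [12] with the same constant $1/2$ and the same rate. The Lipschitz condition is imposed near $\bar x$, which is where [12] uses it; Remark 3.4 explains why this is necessary.

The principle of minimizing a function and then improving any point that is not a solution is well known. It goes back to Ekeland [7] and Caristi [4], and it underlies the regularity criteria of Fabian and Preiss [8] and Ioffe [10]. Arutyunov and Gel'man [3] and Arutyunov [2] obtain fixed points and coincidence points as minimizers. These variational arguments are the closest to ours, and the existence statement in Lemma 2.1 below is itself a known consequence of [5]. Our contribution is the choice of function and set that reduces the whole proof to one comparison. The argument uses compactness, so it covers the Euclidean setting of [12] but not the Banach space setting of [1].

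## II. Preliminaries

We write $B_r(c)$ for the closed ball with center $c$ and radius $r$, and $d(x,A)=\inf_{u\in A}\|x-u\|$, with $d(x,\emptyset)=\infty$. The graph and the inverse of $T$ are given by

$$G(T)=\{(x,v):v\in T(x)\},\qquad T^{-1}(v)=\{x:v\in T(x)\}.$$

The graph is *locally closed* at one of its points if its intersection with some closed ball about that point is closed. A function $g$ is *$\lambda$-Lipschitz* on a set $U$ if $\|g(u)-g(u')\|\le\lambda\|u-u'\|$ for all $u,u'\in U$.

Let $0\in T(\bar x)$. We call $T$ *metrically regular* at $\bar x$ for $0$ if, for some $\kappa>0$,

$$d(y,T^{-1}(v))\le\kappa\, d(v,T(y))\tag{II.1}$$

for all $(y,v)$ in a neighborhood of $(\bar x,0)$. The infimum of such $\kappa$ is denoted by $\operatorname{reg}T(\bar x|0)$.

The following lemma produces one step of the algorithm. The only outside fact it uses is that a continuous function attains its minimum on a nonempty compact set.

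**Lemma 2.1:** *Let $T:\mathbb R^n\to2^{\mathbb R^m}$ be metrically regular at $\bar x\in T^{-1}(0)$ for $0$, with $G(T)$ locally closed at $(\bar x,0)$. Let $\lambda\ge0$ and $0<\gamma<1$ satisfy*

$$\lambda\operatorname{reg}T(\bar x|0)<\frac{\gamma}{1+\gamma}.\tag{II.2}$$

*Then the following holds for all sufficiently small $a>0$. For every $x\in B_a(\bar x)$ and every $\lambda$-Lipschitz $g:B_a(\bar x)\to\mathbb R^m$, there is $y\in B_a(\bar x)$ with*

$$0\in g(y)-g(x)+T(y)\quad\text{and}\quad\|y-\bar x\|\le\gamma\|x-\bar x\|.$$

*Proof:* Fix $\kappa>\operatorname{reg}T(\bar x|0)$ with $\kappa\lambda<\gamma/(1+\gamma)$. Put $B=B_a(\bar x)$ and $W=B_{2\lambda a}(0)$. For all small $a$, inequality (II.1) holds on $B\times W$ and $G(T)\cap(B\times W)$ is closed.

Let $x$ and $g$ be given. Since $g$ is continuous and $g(x)-g(z)\in W$ for all $z\in B$, the set

$$P=\{(y,z)\in B\times B:\ g(x)-g(z)\in T(y)\}$$

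is compact. It contains $(\bar x,x)$. Let $(y,z)$ minimize

$$f(y,z)=\|y-\bar x\|+\gamma\|y-z\|$$

over $P$. Then

$$\|y-\bar x\|\le f(y,z)\le f(\bar x,x)=\gamma\|x-\bar x\|\le a,\tag{II.3}$$

so it suffices to show that $y=z$.

Suppose that $y\ne z$. Since $g(x)-g(z)\in T(y)$, inequality (II.1) gives

$$d\big(y,T^{-1}(g(x)-g(y))\big)\le\kappa\|g(y)-g(z)\|<\frac{\gamma}{1+\gamma}\|y-z\|.$$

Hence there is $u$ with $g(x)-g(y)\in T(u)$ and $(1+\gamma)\|u-y\|<\gamma\|y-z\|$. By the triangle inequality,

$$f(u,y)\le\|y-\bar x\|+(1+\gamma)\|u-y\|<f(y,z).$$

In particular $\|u-\bar x\|\le f(u,y)<a$ by (II.3). Thus $(u,y)\in P$, which contradicts the minimality of $(y,z)$. ■

## III. Convergence theorem

We now return to the algorithm (I.3), (I.4), with parameters $0\le\alpha_k\le\bar\alpha<1$. The next statement is Theorem 3.1 of [12], with the rate made explicit. We use the convention $1/0=\infty$.

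**Theorem 3.1:** *Let $T:\mathbb R^n\to2^{\mathbb R^m}$ be metrically regular at $\bar x\in T^{-1}(0)$ for $0$, with $G(T)$ locally closed at $(\bar x,0)$. Let each $g_k:\mathbb R^n\to\mathbb R^m$ be $\lambda_k$-Lipschitz on a common neighborhood $U$ of $\bar x$, where*

$$\lambda:=\sup_k\lambda_k<\frac1{2\operatorname{reg}T(\bar x|0)}.\tag{III.1}$$

*Put $q=\lambda\operatorname{reg}T(\bar x|0)<1/2$ and fix any $\gamma$ with $q/(1-q)<\gamma<1$. Then $\bar x$ has a neighborhood $O$ such that, for each $x_0\in O$, there are sequences $\{x_k\}$ and $\{y_k\}$ satisfying (I.3), (I.4) and*

$$\|x_{k+1}-\bar x\|\le\big(\bar\alpha+(1-\bar\alpha)\gamma\big)\|x_k-\bar x\|,\qquad k=0,1,2,\ldots.\tag{III.2}$$

*In particular, $\{x_k\}$ converges linearly to $\bar x$.*

*Proof:* The inequality $q/(1-q)<\gamma$ is equivalent to (II.2). Take $a$ as in Lemma 2.1, small enough that $O:=B_a(\bar x)\subset U$. Given $x_k\in O$, the lemma with $x=x_k$ and $g=g_k$ yields a solution $y_k$ of (I.4) with $\|y_k-\bar x\|\le\gamma\|x_k-\bar x\|$. Then (I.3) gives

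$$\|x_{k+1}-\bar x\|\le\big(\alpha_k+(1-\alpha_k)\gamma\big)\|x_k-\bar x\|\le\big(\bar\alpha+(1-\bar\alpha)\gamma\big)\|x_k-\bar x\|.$$

The last factor is less than $1$. Hence $x_{k+1}\in O$, and the construction continues for all $k$. ■

Taking $\alpha_k=\bar\alpha=0$ gives Theorem 3.2 of [12].

**Theorem 3.2:** *Under the assumptions of Theorem 3.1, every $x_0$ sufficiently close to $\bar x$ is the first term of a sequence that converges linearly to $\bar x$ and satisfies*

$$0\in g_k(x_{k+1})-g_k(x_k)+T(x_{k+1}),\qquad k=0,1,2,\ldots.$$

The same lemma handles the relaxed form of (I.2), where the Lipschitz condition belongs at the origin. For $\alpha_k=0$, this recovers the linear convergence result of [1] in Euclidean spaces.

**Theorem 3.3:** *Let $T$ and $\bar x$ be as in Theorem 3.1. Let each $g_k:\mathbb R^n\to\mathbb R^m$ satisfy $g_k(0)=0$ and be $\lambda_k$-Lipschitz on a common neighborhood $U$ of $0$, and assume (III.1). Then the conclusion of Theorem 3.1 holds with (I.4) replaced by*

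$$0\in g_k(y_k-x_k)+T(y_k).$$

*Proof:* Take $a$ as in Lemma 2.1 with $B_{2a}(0)\subset U$. For $x_k\in B_a(\bar x)$, the function $g=g_k(\cdot-x_k)$ is $\lambda$-Lipschitz on $B_a(\bar x)$ and vanishes at $x_k$. Use this $g$ in the proof of Theorem 3.1. ■

**Remark 3.4:** The statement printed in [12] takes $U$ to be a neighborhood of $0$ and assumes $g_k(0)=0$. Its proof, however, applies the constants $\lambda_k$ on a ball about $\bar x$. Theorem 3.1 covers both readings under which this is valid: the $\lambda_k$ are global Lipschitz constants, as in the definition in [12, Section II], or $\bar x$ is an interior point of $U$. The condition $g_k(0)=0$ is not needed.

If the constants $\lambda_k$ are valid only near $0$, the printed statement is false. Take $n=m=1$, $T(x)=\{x-2\}$ and $\bar x=2$, so that the regularity modulus is $1$. Let $g_k(x)=\min\{0,1-x\}$. These functions vanish on $U=[-1,1]$, so we may take $\lambda_k=1/4$. For $1<x_0<2$, inclusion (I.4) reads $\min\{y_0,1\}=3-x_0$, which has no solution.

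**Remark 3.5:** Neither the constant $1/2$ nor the threshold $q/(1-q)$ in Theorem 3.1 can be improved in general. Take $T(x)=\{x\}$, $g_k(x)=-qx$ with $0<q\le1/2$, and $\alpha_k=0$. The iteration is then forced to be

$$x_{k+1}=-\frac{q}{1-q}\,x_k,$$

and for $q=1/2$ it does not converge from any $x_0\ne0$.
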